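# Clock-Free Learning Rates for Analog Gradient Aggregation: Minimax Bounds and a $\sqrt B$-Round Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—In analog gradient aggregation, the server can estimate the quality of a gradient from its received power. This article asks how far that estimate can replace a learning rate schedule. A rule is called clock-free if it applies the same function to the received power and the channel gain in every round. We consider $L$-smooth, $\mu$-strongly convex losses in a sufficiently large dimension $B$. The noise is Gaussian with mean precision $\sigma^{-2}$, under i.i.d. fading that has finite moments and is independent of the model. The initial distance to the optimum is at most $\sqrt B\sigma/\mu$. Let $\kappa=L/\mu$ and $T\gtrsim\kappa\ln(2\kappa)$. Among clock-free rules that are nondecreasing in the power and bounded by $2/L$, the minimax gap after $T$ rounds has order $\frac{B\sigma^2}{\mu T}\ln(1+\kappa+T/\sqrt B)$. The lower bound without $\kappa$ in the logarithm holds for every clock-free rule. For quadratic losses and fixed $\kappa$, the minimax gap is asymptotic to $\frac{B\sigma^2}{8\mu T}\ln(T/\sqrt B)$ as $B$ and $T/\sqrt B$ grow. In the same limit, the best single rule for all rounds up to $T$ loses a factor $(T/\sqrt B)^{1/2+o(1)}$ against the $1/t$ rate.**

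***Index Terms*—Federated learning (FL), James–Stein estimator, learning rate, minimax rate, over-the-air transmission.**

## I. Introduction

Analog gradient aggregation (AGA) lets the clients of an FL system transmit on one resource block. The server receives the global gradient plus isotropic Gaussian noise of known variance. It can therefore estimate the signal-to-noise ratio (SNR) of a gradient from that vector alone.

Guo, Liu, and Lau [1] turn this into a learning rate. They analyze $\eta_t=\zeta_t/L$, where the transmission quality $\zeta_t$ is the share of the expected received power that is due to the gradient. Since $\zeta_t$ is not observable, their implementation substitutes a one-round estimate $\hat\zeta_t$. It falls back on the schedule $\beta/(\tau+t)$ when $t$ is large and $\hat\zeta_t$ is small. The substitution is supported by simulations only. This suggests a question: *how well can any function of $\hat\zeta_t$ and the channel state do without the round counter?* Such functions include constant rates, channel-weighted rates, gradient clipping, and normalized gradient descent.

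The greedy SNR-based rate appears in [2], and its optimality on spherical quadratics is shown in [3]. Stein shrinkage of stochastic gradients is studied in [4]. High-dimensional limits of particular adaptive rates are derived in [5]. In [6], Pflug's convergence test is shown to fail because noise swamps its statistic. The tradeoff between speed and noise floor is studied in [7] for time-invariant linear methods, and lower bounds for predetermined schedules are given in [8]. The idea of forbidding a learner to use a clock goes back at least to the finite-memory tests of [9].

These works do not optimize over arbitrary nonlinear functions of the received power. For that class, the best bounds known to us are the general lower bound of order $1/T$ (see, e.g., [10]) and the upper bound of order $(\ln T)/T$ from a tuned constant rate. Under the model of Section II, we obtain the following.

1) *Minimax Order:* For large $B$ and $T\gtrsim\kappa\ln(2\kappa)$, the logarithmic factor is $\ln(1+\kappa+T/\sqrt B)$ for monotone rules, up to constants independent of $B$, $T$, and $\kappa$. No clock-free rule improves on $\ln(2+T/\sqrt B)$. For fixed $\kappa$, the received power can therefore replace the schedule for order $\sqrt B$ rounds and no longer.

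2) *Exact Constant:* For quadratic losses with $\ln\kappa=o(\ln(T/\sqrt B))$, the leading constant is $1/8$ as $B,T/\sqrt B\to\infty$. A version of the hybrid rule of [1] attains it.

3) *Unknown Stopping Round:* For fixed $\kappa$, in the same limit, the cost becomes polynomial if one rule must perform well in every round.

Section II gives the model. Sections III and IV bound the learning curves from above and below. Section V derives the minimax rates, and Section VI concludes. The lemmas are proved in the appendices.

## II. Learning Model and Basic Assumptions

### A. Analog Gradient Aggregation

Let $f:\mathbb R^B\to\mathbb R$ be the global loss, with minimizer $\mathbf w^*$ and minimum $f^*$. Write $\mathbf g_t=\nabla f(\mathbf w_t)$. With uniform forcing, round $t=0,1,\ldots$ takes the form

$$\hat{\mathbf g}_t=\mathbf g_t+\sigma_t\mathbf z_t,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta_t\hat{\mathbf g}_t \tag{1}$$

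where the $\mathbf z_t\sim\mathcal N(\mathbf 0,\mathbf I_B)$ are independent. In the notation of [1], $\sigma_t^2=\sigma_0^2/(2\alpha_t)$.

*Assumption 1 (Loss and Initial Point):* The loss is $L$-smooth and $\mu$-strongly convex, and $\|\mathbf w_0-\mathbf w^*\|\le\sqrt B\sigma/\mu$. We set $\kappa=L/\mu$.

*Assumption 2 (Fading):* We have $\sigma_t^2=\sigma^2/\nu_t$. The gains $\nu_t>0$ are i.i.d. and independent of the noise, with mean one and finite moments of all orders.

The radius in Assumption 1 is where the flattest admissible loss has unit mean SNR. Assumption 2 covers a static channel, $\nu\equiv1$. It also covers channel-based scaling in i.i.d. Rayleigh fading with any number of antennas. Data-aware scaling is discussed in Section V-B.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the law of $\nu$. Their values may change from line to line.

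### B. Clock-Free Learning Rates

The normalized received power and the quality estimate of [1, eq. (36)] are

$$s_t=\frac{\|\hat{\mathbf g}_t\|^2}{B\sigma_t^2},\qquad \hat\zeta_t=1-\frac1{s_t}.$$

A *clock-free rule* is a Borel function $\psi\ge0$, used as $\eta_t=\psi(s_t,\nu_t)$. It may be designed with knowledge of $B$, $L$, $\mu$, $\sigma$, the fading law, and the horizon $T$. It is *monotone* if it is nondecreasing in $s$ and bounded by $2/L$.

Let $\Delta_t(\psi)$ be the supremum of $\mathbb E f(\mathbf w_t)-f^*$ over all $(f,\mathbf w_0)$ satisfying Assumption 1. Let $\Delta_t^{\rm q}(\psi)\le\Delta_t(\psi)$ be the supremum over quadratic $f$, which is the linear regression example of [1]. Throughout,

$$n=T/\sqrt B .$$

## III. Achievable Learning Curves

### A. The Plug-In Rule

The vector $\hat\zeta_t^+\hat{\mathbf g}_t$ is a positive-part James–Stein estimate of $\mathbf g_t$. Classical risk bounds then explain its good early behavior.

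*Lemma 1 (Early Rounds):* Let $\nu\equiv1$, $\kappa=1$, and $B\ge4$. From any initial point and for $t\ge1$, the rate $\eta_t=\hat\zeta_t^+/L$ gives

$$\mathbb Ef(\mathbf w_t)-f^*\le\frac{B\sigma^2}{2\mu}\left(\frac1t+\frac2{\sqrt B}\right).$$

*Proof:* See Appendix A. ∎

In this setting each round amounts to one Gaussian observation of $\mathbf w^*$. Thus $B\sigma^2/(2\mu t)$ is the minimax gap over all algorithms when $\mathbf w^*$ is unrestricted. The plug-in rule attains it asymptotically for $t=o(\sqrt B)$.

### B. A Threshold Rule

Fix an interval $I=[1,\nu_+]$ with $\mathbb P(\nu\in I)>0$. For parameters $\eta_0$ and $A$, set $\theta=A\max\{\kappa\eta_0,B^{-1/2}\}$ and

$$\psi(s,\nu)=\frac1L\begin{cases}1-1/s,& s>1+\theta,\ \nu\in I,\ \text{and }\theta\le1\\ \min\{\eta_0\nu,1\},&\text{otherwise.}\end{cases}\tag{2}$$

*Lemma 2 (Learning Curve of the Threshold Rule):* Under Assumptions 1 and 2, suppose $0<\eta_0\le c$ and $A\ge C$. Then (2) is monotone, and for all $t\ge1$,

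$$\Delta_t(\psi)\le\frac{B\sigma^2}{L}\left(\sqrt{\eta_0/2}+\sqrt{E_t}\right)^2\tag{3}$$

where

$$E_t=C\left(\frac{\kappa^4}t+\kappa^2\theta\right)\varrho^t+\frac{C\kappa\theta^2e^{-cA}}{\eta_0},\qquad \varrho=e^{-2\eta_0(1-C\eta_0)/\kappa}.\tag{4}$$

For $\Delta^{\rm q}_t(\psi)$, the term $\eta_0/2$ in (3) can be replaced by $\eta_0(1/4+C\eta_0)$.

*Proof:* See Appendix B. ∎

## IV. Limits of Clock-Free Learning Rates

The lower bounds use $f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2$ with $\lambda\in\{\mu,L\}$. Define the mean SNR $x_t=\|\mathbf g_t\|^2/(B\sigma^2)$, and start at $x_0=1$. Then Assumption 1 holds and

$$f(\mathbf w_t)-f^*=\frac{B\sigma^2}{2\lambda}x_t.\tag{5}$$

The received power cannot distinguish SNR values far below $B^{-1/2}$. This is the classical detection boundary for a Gaussian mean [11]. A rule must therefore act in nearly the same way throughout that range. If it moves quickly, it has a high noise floor. If it has a low floor, it crosses the whole range slowly.

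*Lemma 3 (Floor or Slow Descent):* Under Assumption 2, for every $\varepsilon\in(0,1)$ there are $B_0$ and $R_0$ with the following property. Let $B\ge B_0$, $R\ge R_0$, and $\gamma=1/(R\sqrt B)$. On the instance (5), every clock-free rule satisfies at least one of

$$\mathbb Ex_t\ge(1-\varepsilon)\gamma\quad\text{for all }t,\tag{6}$$

$$\mathbb Ex_t\ge\gamma R^{1-\varepsilon}e^{-(4+\varepsilon)\gamma t}\quad\text{for all }t.\tag{7}$$

*Proof:* See Appendices C and D. ∎

A second obstruction is that the received power does not reveal the curvature.

*Lemma 4 (Short Horizons):* Under Assumptions 1 and 2, let $B\ge C$.

1) Every clock-free rule has $\Delta_T^{\rm q}\ge cB\sigma^2/(\mu T)$ for all $T\ge1$.
2) If $\kappa\ge C$ and $\kappa\ln\kappa\le T\le\kappa\sqrt B$, every monotone rule has $\Delta_T^{\rm q}\ge cB\sigma^2(\ln\kappa)/(\mu T)$.

*Proof:* See Appendix E. ∎

## V. Minimax Convergence Rates

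### A. Main Results

*Theorem 1 (Minimax Order):* Under Assumptions 1 and 2, let $B\ge C$ and $T\ge C\kappa\ln(2\kappa)$. Then

$$c\,\frac{B\sigma^2}{\mu T}\ln(1+\kappa+n)\le\inf_{\psi\ \rm monotone}\Delta_T(\psi)\le C\,\frac{B\sigma^2}{\mu T}\ln(1+\kappa+n).\tag{8}$$

Every clock-free rule, monotone or not, satisfies

$$\Delta_T^{\rm q}(\psi)\ge c\,\frac{B\sigma^2}{\mu T}\ln(2+n).\tag{9}$$

*Proof:* Fix $\varepsilon\in(0,1/4)$. Apply Lemma 3 with $\lambda=\mu$ and $\gamma=(1-3\varepsilon)(\ln n)/(4T)$. Then $R\ge4n/\ln n$, so for large $n$,

$$R^{1-\varepsilon}e^{-(4+\varepsilon)\gamma T}\ge R^{1-\varepsilon}n^{-(1-2\varepsilon)}\ge1.$$

Both alternatives give $\mathbb Ex_T\ge(1-\varepsilon)\gamma$. For $B$ and $n$ large in terms of $\varepsilon$, this yields

$$\Delta_T^{\rm q}(\psi)\ge(1-4\varepsilon)\frac{B\sigma^2}{8\mu T}\ln n.\tag{10}$$

Part 1 of Lemma 4 covers bounded $n$, which proves (9). The lower bound in (8) follows from (9) if $\kappa$ is bounded or $n>\kappa$. Otherwise it follows from part 2 of Lemma 4.

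For the upper bound, let $Q=1+\kappa+n$ and take $A$ to be a large constant multiple of $\ln Q$. Whenever $\eta_0\ge\kappa/T$, we have $\theta/\eta_0\le AQ$. The last term of (4) is then at most $C\eta_0/Q$, and

$$E_T\le C\eta_0\left(A\kappa^2Q\varrho^T+1/Q\right).\tag{11}$$

Choose $\eta_0=4\kappa(\ln Q)/T$. The condition on $T$ makes $\eta_0$ small enough for Lemma 2 and for $\varrho^T\le Q^{-4}$. Hence $E_T\le C\eta_0$, and (3) gives the claim. ∎

*Theorem 2 (Exact Constant):* Under Assumptions 1 and 2 with a fixed fading law, let $B\to\infty$ and $n\to\infty$ with $\ln\kappa=o(\ln n)$. Then, over all clock-free rules,

$$\inf_\psi\Delta_T^{\rm q}(\psi)=\left(\frac18+o(1)\right)\frac{B\sigma^2}{\mu T}\ln\frac T{\sqrt B}.$$

For $\Delta_T$, the lower bound holds with $1/8$ and the upper bound with $1/4$.

*Proof:* The lower bound is (10). For the upper bound, keep $A$ as above and take $\eta_0=(1+\varepsilon)\kappa(\ln n)/(2T)$, which tends to zero. Then $\varrho^T=n^{-1-\varepsilon+o(1)}$ and $A\kappa^2Q=n^{1+o(1)}$. By (11), $E_T=o(\eta_0)$. Apply Lemma 2 and let $\varepsilon\downarrow0$. ∎

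*Theorem 3 (One Rule for All Rounds):* Under Assumptions 1 and 2, fix $\kappa$ and the fading law, and let $B\to\infty$ and $n\to\infty$. Then, over all clock-free rules,

$$\inf_\psi\max_{1\le t\le T}\frac{\mu t}{B\sigma^2}\Delta_t(\psi)=\left(\frac T{\sqrt B}\right)^{1/2+o(1)}.$$

*Proof:* Apply Lemma 3 with $\lambda=\mu$ and $R=\sqrt n$. Under (6), $T\,\mathbb Ex_T\ge(1-\varepsilon)\sqrt n$. Under (7), the round $t=\lceil1/\gamma\rceil\le T$ has $t\,\mathbb Ex_t\ge e^{-10}n^{(1-\varepsilon)/2}$.

Conversely, use (2) with the same $A$ and $\eta_0=\kappa\sqrt n/T$. Then $\theta/\eta_0\le A\max\{\kappa,\sqrt n\}$ and $t\varrho^t\le C\kappa/\eta_0$. By (4), both $t\eta_0$ and $tE_t$ are $O(\sqrt n\ln n)$ for $t\le T$. ∎

### B. Discussions on Performance and Implementation

*1) Value of the Quality Estimate:* On (5) with $\lambda=\mu$ and a static channel, the constant rate $h/\mu$ with $0<h<2$ gives

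$$\mathbb Ex_T=(1-h)^{2T}+\frac h{2-h}\left(1-(1-h)^{2T}\right).$$

The best such rate has gap asymptotic to $B\sigma^2(\ln T)/(8\mu T)$. In the regime of Theorem 2, the full benefit of the quality estimate is therefore to replace $\ln T$ by $\ln(T/\sqrt B)$. Fading enters the leading term only through the mean precision.

*2) A Fixed Threshold Leaves a Nonzero Gap:* The hybrid rule [1, eq. (37)] uses $\hat\zeta_t/L$ whenever $\hat\zeta_t$ exceeds a fixed $\tilde\zeta\in(0,1)$. Given the past and $\nu_t$, this has probability at least $\pi_B=\mathbb P(\chi_B^2>B/(1-\tilde\zeta))$. The step then has length at least $\tilde\zeta\sqrt B\sigma_t/L$. Under Assumption 2, $\mathbb E\sigma_t^2\ge\sigma^2$, so strong convexity gives

$$\mathbb E[f(\mathbf w_t)+f(\mathbf w_{t+1})]-2f^*\ge\frac\mu4\mathbb E\|\mathbf w_{t+1}-\mathbf w_t\|^2\ge\frac{\mu\pi_B\tilde\zeta^2B\sigma^2}{4L^2}.$$

In this model the gap of that rule does not tend to zero, despite its diminishing fallback. For the values $B=10$ and $\tilde\zeta=0.1$ used in [1], $\pi_B\approx0.35$.

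*3) Data-Aware Scaling:* The lower bounds extend to the data-aware transceiver of [1] in the limit of strong heterogeneity, for rules $\psi(s_t,\nu_t)$. Take two equally weighted clients with losses $f(\mathbf w)\pm\langle\mathbf a,\mathbf w\rangle$. Let $\|\mathbf a\|\to\infty$, with transmit power proportional to $\|\mathbf a\|^2$. Then $\sigma_t$ equals $\sigma/\sqrt{\nu_t}$ up to a relative error $\|\mathbf g_t\|/\|\mathbf a\|$, where $\nu_t$ depends only on the channels. Fix the channels and the vectors $\hat{\mathbf g}_t/\sigma_t$ for $t<T$. By induction on $t$, the iterates and the joint density of these vectors converge to those of (1). Fatou's lemma transfers the lower bounds.

## VI. Conclusion

Under Assumptions 1 and 2, and for a fixed condition number, a learning rate driven by the received power keeps the $1/T$ rate for order $\sqrt B$ rounds. After that, the missing clock costs a logarithmic factor for a known horizon and a polynomial factor uniformly over horizons.

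Three points remain open. The $\ln\kappa$ term is proved necessary only for monotone rules. The constant for nonquadratic losses is located only between $1/8$ and $1/4$. The upper bounds do not cover noise levels that depend on the model.

## Appendix A: Proof of Lemma 1

Let $\mathbf y\sim\mathcal N(\mathbf m,\mathbf I_B)$ and $S=\|\mathbf y\|^2$. The estimator $(1-a/S)\mathbf y$ has risk $B-a(2B-4-a)\mathbb E[1/S]$. Taking the positive part of the factor does not increase the risk [12, Sec. 5.5].

When $\kappa=1$, we have $\mathbf g_{t+1}=\mathbf g_t-\hat\zeta_t^+\hat{\mathbf g}_t$. Set $a=B$ and use $\mathbb E[1/S]\ge1/\mathbb ES$. With $x_t=\|\mathbf g_t\|^2/(B\sigma^2)$,

$$\mathbb E[x_{t+1}\mid x_t]\le\frac{x_t+4/B}{1+x_t}=\frac2{\sqrt B}+\frac{(x_t-2/\sqrt B)(1-2/\sqrt B)}{1+x_t}.$$

This function of $x_t$ is concave for $B\ge4$. Hence $u_t=(\mathbb Ex_t-2/\sqrt B)^+$ satisfies $u_{t+1}\le u_t/(1+u_t)$, and $u_t\le1/t$.

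## Appendix B: Proof of Lemma 2

Rescale so that $L=\sigma=1$, $\mathbf w^*=\mathbf 0$, and $f^*=0$. Write $\bar\eta=\min\{\eta_0\nu,1\}$ and $d=\psi-\bar\eta$. Take $A\ge16\nu_+$. If $\theta\le1$ and $\nu\in I$, then $\bar\eta\le\theta/16$, while $1-1/s>\theta/2$ on the first branch of (2). So the rule is monotone and $0\le d\le(1-1/s)^+$.

*1) A Stationary Comparison Process:* We use the coupling familiar from constant-step stochastic gradient descent [13]. Extend $(\nu_t,\mathbf z_t)$ to negative times and let

$$\bar{\mathbf w}_{t+1}=\bar{\mathbf w}_t-\bar\eta_t(\bar{\mathbf g}_t+\sigma_t\mathbf z_t),\qquad\bar{\mathbf g}_t=\nabla f(\bar{\mathbf w}_t).$$

The map $\mathbf w\mapsto\mathbf w-\bar\eta\nabla f(\mathbf w)$ is $(1-\bar\eta/\kappa)$-Lipschitz, and $\bar\eta_t^2\sigma_t^2\le\eta_0\bar\eta_t$. Starting from $\mathbf 0$ in the remote past therefore gives a stationary solution as an $L^2$ limit.

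Condition on the gains. By induction, $\mathbb E\|\bar{\mathbf w}_t\|^2\le B\kappa\eta_0$. Also, $\bar{\mathbf w}_t$ is a Lipschitz function of the noise sequence, with squared constant at most

$$\eta_0\sum_{j<t}\bar\eta_j\prod_{j<i<t}(1-\bar\eta_i/\kappa)\le\kappa\eta_0.$$

By Gaussian concentration, $\omega=\|\bar{\mathbf w}_t\|^2/B$ satisfies

$$\mathbb E\omega\le\kappa\eta_0,\qquad\mathbb P(\omega>u\kappa\eta_0)\le Ce^{-cu}.\tag{12}$$

Stationarity of the second moment gives

$$2\,\mathbb E\bar\eta\;\mathbb E\langle\bar{\mathbf g},\bar{\mathbf w}\rangle\le\mathbb E\bar\eta^2\;\mathbb E\|\bar{\mathbf g}\|^2+B\eta_0\mathbb E\bar\eta.$$

Since $\langle\bar{\mathbf g},\bar{\mathbf w}\rangle\ge f(\bar{\mathbf w})+\|\bar{\mathbf g}\|^2/2$ and $\bar\eta\le1$, we get $\mathbb Ef(\bar{\mathbf w})\le B\eta_0/2$.

Next, $\mathbb E\bar\eta\ge\eta_0-C\eta_0^2$ and $\mathbb E\bar\eta^2\le C\eta_0^2$, so $\mathbb E(1-\bar\eta/\kappa)^2\le\varrho$. For quadratics, $\langle\bar{\mathbf g},\bar{\mathbf w}\rangle=2f(\bar{\mathbf w})\ge\|\bar{\mathbf g}\|^2$, which gives $\mathbb Ef(\bar{\mathbf w})\le B\eta_0(1/4+C\eta_0)$.

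The function $\sqrt f$ is $1$-Lipschitz. By Minkowski's inequality, it suffices to show that

$$m_t:=\mathbb E\|\mathbf w_t-\bar{\mathbf w}_t\|^2/B\le E_t.$$

We have $m_0\le4\kappa^2$. If $\theta>1$, then $d=0$ and $m_t\le4\kappa^2\varrho^t$. Assume $\theta\le1$ from now on.

*2) Moments of the Extra Step:* Condition on the past and on $\nu\in I$. Put

$$x=\|\mathbf g\|^2/B,\quad \mathbf m=\sqrt\nu\,\mathbf g,\quad G=\|\mathbf m\|^2,\quad \mathbf y=\mathbf m+\mathbf z,\quad S=\|\mathbf y\|^2.$$

For bounded measurable $\phi$, we have $\mathbb E[\phi(S)\mathbf y]=\mathbf m\,\mathbb E\phi(S')$, where $S'$ is chi-square with $B+2$ degrees of freedom and noncentrality $G$ [14]. Thus $\mathbb E[d\hat{\mathbf g}]=\bar d\,\mathbf g$, where $\bar d=\mathbb E\,d(S'/B,\nu)\ge0$.

Let $Z$ be the component of $\mathbf z$ along $\mathbf m$, and let $Y=\big|\|\mathbf z\|^2-B\big|+Z^2$. Then $\mathbb P(Y>u\sqrt B)\le Ce^{-cu}$, and

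$$S-B\le2G+Y,\qquad S-B-\tfrac32\langle\mathbf m,\mathbf y\rangle\le Y-G/4.$$

Since $d^2S\le d(S-B)$, it follows that $\mathbb E[d^2S]-\frac32\bar dG\le\mathbb E[d(Y-G/4)]$. Where the last integrand is positive, $B\theta<S-B\le9Y$ and $d\le9Y/B$. Using $\sqrt B\theta\ge A$ and $\nu\ge1$, we obtain

$$\mathbb E\|d\hat{\mathbf g}\|^2\le\tfrac32\bar d\,\|\mathbf g\|^2+Ce^{-cA}.\tag{13}$$

Likewise $S'-B\le2G+Y'$, where $Y'$ obeys the same tail bound. Since $d\le(s-1)\mathbf 1\{s>1+\theta\}$,

$$\bar d\le C(x+\theta),\qquad\text{and}\qquad\bar d\le C\theta e^{-cA}\ \text{ if }\nu x\le\theta/4.\tag{14}$$

If $x\ge4\theta$, then $G\ge4A\sqrt B$, and Chebyshev's inequality gives $\mathbb P(S'\ge B+G/2)\ge1/2$. On that event, $d\ge x/(2+x)-\theta/16\ge x/(4+2x)$. Hence, for all $x$,

$$\bar d\,x\ge\varphi\big((x-4\theta)^+\big),\qquad\varphi(u)=\frac{u^2}{4(2+u)}.\tag{15}$$

The function $\varphi$ is convex and increasing on $[0,\infty)$.

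*3) Recursion for the Coupling Error:* We have $\mathbf w_{t+1}-\bar{\mathbf w}_{t+1}=\mathbf e-d\hat{\mathbf g}$, where $\mathbf e=(\mathbf w-\bar\eta\mathbf g)-(\bar{\mathbf w}-\bar\eta\bar{\mathbf g})$. For $\nu\in I$, the inequality $\langle\mathbf g,\mathbf w\rangle\ge\|\mathbf g\|^2$ gives

$$\langle\mathbf g,\mathbf e\rangle\ge\tfrac{15}{16}\|\mathbf g\|^2-\|\mathbf g\|\|\bar{\mathbf w}\|.$$

Combine this with (13), $2\|\mathbf g\|\|\bar{\mathbf w}\|\le\|\mathbf g\|^2/8+8\|\bar{\mathbf w}\|^2$, and $1/B\le\theta^2$. Conditionally,

$$\frac{\mathbb E\|\mathbf e-d\hat{\mathbf g}\|^2}B\le\frac{\|\mathbf e\|^2}B-\frac{\bar dx}8+\bar d\left(8\omega-\frac x8\right)+C\theta^2e^{-cA}.$$

The third term is positive only if $x<64\omega$. By (14), it is then at most $C\omega^2$ if $\omega\ge\theta/(256\nu_+)$, and at most $C\theta^2e^{-cA}$ otherwise. By (12) and $\theta\ge A\kappa\eta_0$, its expectation is at most $C\theta^2e^{-cA}$.

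For $\nu\notin I$ we have $d=0$. Averaging, and applying Jensen's inequality to (15), gives

$$m_{t+1}\le\varrho m_t-c\,\varphi\big((\mathbb Ex_t-4\theta)^+\big)+C\theta^2e^{-cA}.\tag{16}$$

Strong convexity and (12) give $m_t\le2\kappa^2\mathbb Ex_t+2\theta$. Let $t_1$ be the first time at which $m_t<20\kappa^2\theta$. For $t<t_1$,

$$\mathbb Ex_t-4\theta\ge m_t/(4\kappa^2)\ge5\theta.$$

If $A$ is large, (16) and induction give $m_{t+1}\le m_t-cm_t^2/\kappa^4\le4\kappa^2$ for these $t$. Thus $m_t\le C\kappa^4/t$ for $1\le t\le t_1$, and $t_1\le C\kappa^2/\theta$. In particular, $\varrho^{-t_1}\le C$.

For $t\ge t_1$, (16) gives

$$m_t\le20\kappa^2\theta\varrho^{t-t_1}+C\theta^2e^{-cA}/(1-\varrho).$$

Since $1-\varrho\ge c\eta_0/\kappa$, the two ranges together give $m_t\le E_t$.

## Appendix C: Negative Moments of the SNR

We work on the instance (5) and track $x_t^{-p}$, which is insensitive to rare large steps. Write $\mathbb E_x$ for expectation over one round started from $x_t=x$. Set

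$$V=\nu s,\qquad b=\lambda\psi(s,\nu)\sqrt{s/\nu},\qquad q=\sqrt{xV},\qquad r=b/\sqrt x.$$

Let $U$ be the cosine of the angle between $\mathbf g_t$ and $\hat{\mathbf g}_t$. Then

$$x_{t+1}=x(1-2rU+r^2)\ge x(1-U^2).$$

Given $(s,\nu)$, the density of $U$ is proportional to $e^{Bqu}(1-u^2)^{(B-3)/2}$. Moreover, $\mathbb E_xV=1+x\mathbb E\nu^2$ and $\mathbb E_xV^p\le C_p(1+x)^p$.

*1) Moments of the Angle:* Integration by parts gives

$$\mathbb E\big[(1-U^2)(\phi'(U)+Bq\phi(U))\big]=(B-1)\mathbb E[U\phi(U)].$$

The choices $\phi=1$ and $\phi=u$ yield

$$(B-1)\mathbb EU=Bq(1-\mathbb EU^2),\qquad\mathbb EU^2=1/B+q\,\mathbb E[U(1-U^2)].$$

Pairing $u$ with $-u$ shows $0\le\mathbb E[U(1-U^2)]\le\mathbb EU$. Therefore

$$(q-2q^3)^+\le\mathbb EU\le q,\qquad\mathbb EU^2\le1/B+q^2.\tag{17}$$

Let $I_j=\mathbb E(1-U^2)^{-j}$. The choice $\phi=u(1-u^2)^{-j}$ gives $(B-1-2j)(I_j-I_{j-1})\le(1+Bq)I_{j-1}$. Hence

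$$I_j\le(2+2q)^j\quad\text{for }B\ge4j+2.\tag{18}$$

*2) One Round:* Fix $\epsilon\in(0,1/2]$ and an integer $p\ge1$. From here on, $C$ and $B_0$ may also depend on $\epsilon$ and $p$. We claim that there is $\delta>0$ such that, for $B\ge B_0$ and all $q,r\ge0$,

$$J(q,r):=\mathbb E(1-2rU+r^2)^{-p}\le1+p\left[2q\bar r-(1-\epsilon)\bar r^2\right]+Cq^{2p}\tag{19}$$

where $\bar r=\min\{r,\delta\}$.

For $r\le\delta\le1/6$, Taylor's theorem and (17) give

$$J(q,r)\le1+2pqr-pr^2+C_pr^2(1/B+q^2+\delta^2).$$

Choose $\delta$, $q_0$, and $1/B_0$ so small that the last term is at most $\epsilon pr^2/2$ for $q\le q_0$.

On $\{U\le\delta\}$, the expression $1-2rU+r^2$ increases in $r\ge\delta$. So for $r>\delta$, the Cauchy–Schwarz inequality, (17), and (18) give

$$J(q,r)\le J(q,\delta)+(2+2q)^p\sqrt{1/B+q^2}\,/\delta.$$

After decreasing $q_0$ and increasing $B_0$, the last term is at most $\epsilon p\delta^2/2$. This proves (19) for $q\le q_0$. For $q>q_0$, it follows from $J\le(2+2q)^p$ by taking $C$ large.

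Define the drift

$$D(x)=\mathbb E_x\left[2q\bar r-(1-\epsilon)\bar r^2\right].$$

Its integrand satisfies

$$2q\bar r-(1-\epsilon)\bar r^2\le\min\{2\sqrt V\,b,\ 2xV\}.\tag{20}$$

Thus $D(x)\le C_0x$ for $x\le1$, with $C_0=2+2\mathbb E\nu^2$. Using (19) for $x\le1$ and (18) for $x>1$,

$$\mathbb E_x x_{t+1}^{-p}\le\begin{cases}x^{-p}(1+pD(x))+C,&x\le1\\ C,&x>1.\end{cases}\tag{21}$$

*3) Many Rounds:* Let $p\ge2$. Choose $X_0$ with $pX_0\le1$, $X_0\mathbb E\nu^2\le\epsilon$, and $X_0^{1-p}\ge C$, where $C$ is the constant in (21). Let $0<a\le X\le X_0$. For every $x>X$, (21) gives

$$\mathbb E_xx_{t+1}^{-p}\le(1-pa)x^{-p}+(C_0+2)pX^{1-p}.\tag{22}$$

The same bound holds at each $x\le X$ with $D(x)\le-a$. If only $D(x)\le a$, it holds with $1+pa$ in place of $1-pa$.

Iterate from $x_0=1$ and use $\mathbb Ex_t\ge(\mathbb Ex_t^{-p})^{-1/p}$. With $C_1=C_0+3$, which does not depend on $p$ or $\epsilon$,

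$$D\le-a\text{ on }(0,X]\ \Longrightarrow\ \mathbb Ex_t\ge X\left(\frac a{C_1X}\right)^{1/p},\tag{23}$$

$$D\le a\text{ on }(0,X]\ \Longrightarrow\ \mathbb Ex_t\ge X\left(\frac a{C_1X}\right)^{1/p}e^{-at}.\tag{24}$$

*4) A Low Floor Forces Short Steps:* Suppose $x_*\le\gamma\le X_0$ and $D(x_*)>-\epsilon\gamma$. Put

$$\bar b=\min\{b,\delta\sqrt{x_*}\},\qquad\mathcal A=\{b>\delta\sqrt{x_*}\},\qquad N^2=\mathbb E_{x_*}\bar b^2.$$

Both $\bar b$ and $\mathcal A$ are determined by $(s,\nu)$. The definition of $D$ and the Cauchy–Schwarz inequality give

$$(1-\epsilon)N^2/x_*\le2(1+\epsilon)N+\epsilon\gamma.$$

If $N\ge\gamma$, this implies $(1-\epsilon)N/\gamma\le2+3\epsilon$. Also $\delta^2\mathbb P_{x_*}(\mathcal A)\le N^2/x_*$. In all cases,

$$N\le(2+10\epsilon)\gamma,\qquad\mathbb P_{x_*}(\mathcal A)\le C\gamma.\tag{25}$$

## Appendix D: Proof of Lemma 3

*1) Likelihood Ratio of the Received Power:* Fix $\nu$ and let $y=\nu x$. Relative to the case $y=0$, the density of $s$ is $e^{-By/2}\Lambda(\sqrt{ys})$. Here $\Lambda(q)$ is the mean of $e^{BqU}$ for a uniform direction. Since $(\ln\Lambda)'=B\,\mathbb EU$, integrating (17) gives

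$$\tfrac B2\left(q^2-\min\{q^4,q^2\}\right)\le\ln\Lambda(q)\le\tfrac B2q^2.$$

Let $y,y_*\le\xi/\sqrt B$ with $\xi\le1$. Let $\ell$ be the density of $s$ under $y$ divided by its density under $y_*$, and put $W=\sqrt B(s-1)$. Treating $s\le2$ and $s>2$ separately shows $\min\{y_*^2s^2,y_*s\}\le4y_*^2+2y_*|s-1|$. Hence

$$\ln\ell\le\tfrac B2(y-y_*)(s-1)+\tfrac B2\min\{y_*^2s^2,y_*s\}\le2\xi^2+2\xi|W|.$$

Under $y_*$, the noncentral chi-square generating function gives

$$\mathbb Ee^{uB(s-1)}\le e^{2Bu^2+2By_*|u|}\quad\text{for }|u|\le1/4.$$

So $\mathbb Ee^{|W|/4}\le4$, and Jensen's inequality gives $\mathbb Ee^{v|W|}\le4^{4v}$ for $0\le v\le1/4$. Also $\max\{1,s\}\le e^{|W|/\sqrt B}$. If $\xi$ and $1/B$ are small in terms of $\epsilon$ and $p$, then under $y_*$,

$$\mathbb E\big[(\ell\max\{1,s\})^k\big]\le1+\epsilon,\qquad k\in\{2,p\}.\tag{26}$$

*2) The Two Alternatives:* Set $\epsilon=\varepsilon/35$. Choose $p\ge1/\epsilon$ with $(\epsilon/C_1)^{1/p}\ge1-\epsilon$, and take $B_0\ge X_0^{-2}$. If $D\le-\epsilon\gamma$ on $(0,\gamma]$, then (23) with $X=\gamma$ gives (6).

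Otherwise, (25) holds for some $x_*\le\gamma$. Let

$$X=\gamma R^{1-\epsilon}=R^{-\epsilon}/\sqrt B,\qquad\mathcal G=\{\nu\le R^{\epsilon/2}\}.$$

For $x\le X$ and large $R$, (26) applies conditionally on each $\nu$ in $\mathcal G$, with $\xi=R^{-\epsilon/2}$. By (20),

$$D(x)\le2\mathbb E_{x_*}[\ell\sqrt V\,\bar b;\mathcal G]+2X\,\mathbb E_{x_*}[\ell V;\mathcal A\cap\mathcal G]+2X\,\mathbb E_x[V;\mathcal G^c].$$

We bound the three terms in turn.

- By the Cauchy–Schwarz inequality, (26), and $\mathbb E\nu=1$, the first is at most $2(1+\epsilon)N$.
- By Hölder's inequality, (25), and (26), the second is at most $CX\gamma^{1-1/p}$. This equals $C\gamma R^{1/p-\epsilon}B^{-(1-1/p)/2}\le C\gamma B^{-1/4}$.
- Since $\mathbb E_x[V\mid\nu]=\nu+\nu^2x$ and all moments of $\nu$ are finite, the third is at most $CXR^{-2}\le C\gamma/R$.

For large $B$ and $R$, it follows that $D\le a:=(4+35\epsilon)\gamma$ on $(0,X]$, and $a\le X$. If also $R\ge C_1$, then (24) gives

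$$\mathbb Ex_t\ge\gamma R^{1-\epsilon}(C_1R)^{-1/p}e^{-at}\ge\gamma R^{1-3\epsilon}e^{-at}.$$

This implies (7).

## Appendix E: Proof of Lemma 4

*1) Arbitrary Rules:* Use (21) with $p=1$, $\epsilon=1/2$, and $\lambda=\mu$. Since $D(x)\le C_0x$ for $x\le1$, we get $\mathbb Ex_{t+1}^{-1}\le\mathbb Ex_t^{-1}+C$. Hence $\mathbb Ex_T\ge1/(1+CT)$.

*2) Monotone Rules:* Take $p=5$ and $\epsilon=1/2$, and write $D_\lambda$ for the drift at curvature $\lambda$. Put

$$\Gamma=c_1\kappa(\ln\kappa)/T,\qquad X=\Gamma\kappa^{-1/4},$$

where the constant $c_1\le X_0$ is fixed below. For large $\kappa$, the range of $T$ gives $1/B\le\Gamma\le X_0$.

Suppose first that $D_L\le-\Gamma/2$ on $[X,\Gamma]$. Use the instance $\lambda=L$, and let $\tau$ be the first time at which $x_t<X$. Applying (22) at level $\Gamma$ with $a=\Gamma/2$ gives

$$\mathbb E_xx_{t+1}^{-5}\le(1-5\Gamma/2)x^{-5}+C\Gamma^{-4}\quad\text{for all }x\ge X.$$

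Thus $\mathbb Ex_{T\wedge\tau}^{-5}\le1+CT\Gamma^{-4}$. For large $\kappa$,

$$\mathbb P(\tau\le T)\le\kappa^{-5/4}(1+CT\Gamma)\le1/4.$$

The same recursion gives $\mathbb E[x_T^{-5};\tau>T]\le C\Gamma^{-5}$. By Markov's inequality, $x_T\ge c\Gamma$ with probability at least $1/2$. By (5), the gap is at least $cB\sigma^2\Gamma/L$, as required.

Otherwise, (25) holds with $\gamma=\Gamma$ and $\lambda=L$ at some $x_*\in[X,\Gamma]$. Here $\sqrt V\,b=L\psi s\le2s$, and $s\le2+(s-1)^2$. Also $\mathbb E_{x_*}(s-1)^2\le C(x_*^2+1/B)\le C\Gamma$. Therefore

$$\mathbb E_{x_*}[L\psi s]\le2N+4\mathbb P_{x_*}(\mathcal A)+2\mathbb E_{x_*}(s-1)^2\le C\Gamma.$$

The product $\psi s$ is nondecreasing in $s$. Given $\nu$, the law of $s$ is stochastically increasing in $x$ and does not depend on $\lambda$. So for all $x\le X$, (20) gives

$$D_\mu(x)\le2\mathbb E_x[\mu\psi s]\le C_2\Gamma/\kappa,$$

where $C_2$ does not depend on $c_1$. Fix $c_1\le1/(2C_2)$. Apply (24) to the instance $\lambda=\mu$ with $a=C_2\Gamma/\kappa$, which is at most $X$ for large $\kappa$. This gives

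$$\mathbb Ex_T\ge c\,\Gamma\kappa^{-2/5-C_2c_1}\ge c\,\Gamma/\kappa.$$

By (5), the gap is again at least $cB\sigma^2(\ln\kappa)/(\mu T)$.
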